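# A short proof of the super-geometric growth rate in linear fractional pricing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouarab, Desaulniers and Desrosiers solve a linear program through a sequence of linear fractional pricing problems. For a program in standard form with a nonzero right-hand side and a nonempty bounded domain, they show that the minimum reduced cost rises to zero at a super-geometric rate. This paper obtains the same bound, under the same assumptions, from two displayed lines. The first derives Radzik's inequality for two consecutive iterations, and the second averages it over the iterations. No linearization, duality, induction or auxiliary maximization is involved. We also show that the bound is attained on programs with one constraint when ties in the pricing problems are suitably broken.

**Key Words:** Linear fractional pricing, minimum reduced cost, super-geometric growth rate, Newton–Dinkelbach method, arithmetic and geometric means.

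## 1 Introduction

This paper gives a short proof of the main result of Bouarab, Desaulniers and Desrosiers [1] on their Algorithm LFP. Consider a linear program in standard form with a nonzero right-hand side and a nonempty bounded domain. At iteration $k$, the algorithm computes a minimum reduced cost $\mu^k\le 0$ and a feasible solution $\mathbf x^k$ whose components sum to $s^k$. Proposition 6 of [1] states that, if $k\ge1$ and $\mathbf x^k$ is not optimal, then

$$
\mu^{k+1}\ \ge\ \mu^1\bigl(1-r^{1/k}\bigr)^k,\qquad r=s^1/s^{k+1}. \tag{1}
$$

The proof in [1] first shows that the sums $s^i$ increase and bounds $\mu^{k+1}$ by $\mu^1\prod_{i=1}^k(1-s^i/s^{i+1})$. It then maximizes this product over the intermediate sums, by an induction whose step requires first and second derivatives. The proof given here never forms the product. It rests on two observations:

- the ratios $\mu^{i+1}/\mu^i$ and $s^i/s^{i+1}$ add up to at most one;
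- each of these two sequences of ratios has a telescoping product, so its geometric mean is known exactly.

Averaging the first observation over $i$ then yields (1). The monotonicity of $\mu$ and $s$ is a by-product rather than a prerequisite.

Section 2 recalls the pricing problem and the algorithm. Section 3 identifies the origin of the ideas used. Section 4 proves the inequality for two consecutive iterations. Section 5 deduces (1) and shows that it is tight, and Section 6 concludes. The whole proof of (1) consists of Propositions 1 and 2.

## 2 The pricing step and the algorithm

Let $LP$ denote the program

$$
z^\star:=\min_{\mathbf x\in X}\ \mathbf c^\intercal\mathbf x,\qquad X:=\{\mathbf x\in\mathbb R^n\mid \mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\}.
$$

**Assumption.** As in the convergence analysis of [1], $\mathbf b\ne\mathbf 0$ and $X$ is nonempty and bounded. Hence there is a constant $s_{max}$ such that $0<\mathbf 1^\intercal\mathbf x\le s_{max}$ on $X$. This assumption is in force throughout.

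**Notation.** A superscript on $\mathbf x$, $z$, $s$, $\mu$ or $PP$ is an iteration index. All other numerical superscripts are exponents.

### 2.1 The pricing problem

Given a value $z^{i-1}\ge z^\star$, the pricing problem $PP^i$ is

$$
\mu^i:=\min_{\mathbf x\in X}\ \frac{\mathbf c^\intercal\mathbf x-z^{i-1}}{\mathbf 1^\intercal\mathbf x}. \tag{2}
$$

The minimum exists because $X$ is compact. Since the denominator is positive, $\mu^i<0$ if $z^{i-1}>z^\star$, and $\mu^i=0$ if $z^{i-1}=z^\star$.

### 2.2 The algorithm

**Algorithm LFP**

1. Choose $z^0\ge z^\star$, for instance the cost of a feasible solution, and let $i=1$.
2. Take any minimizer $\mathbf x^i$ of (2). Let $z^i:=\mathbf c^\intercal\mathbf x^i$ and $s^i:=\mathbf 1^\intercal\mathbf x^i$.
3. If $\mu^i=0$, stop: $\mathbf x^i$ is optimal. Otherwise increase $i$ by one and go to Step 2.

By Step 2, every iteration satisfies

$$
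z^i-z^{i-1}=\mu^i s^i. \tag{3}
$$

In [1], Step 2 is carried out on the Charnes–Cooper linearization [3] of (2), which minimizes $\mathbf c^\intercal\mathbf y-z^{i-1}\theta$ over

$$
\mathcal D=\{\mathbf y\ge\mathbf 0,\ \theta\ge0\mid \mathbf A\mathbf y=\mathbf b\theta,\ \mathbf 1^\intercal\mathbf y=1\}.
$$

The two descriptions produce the same iterates. Indeed, $\theta>0$ on $\mathcal D$, since otherwise $\mathbf y$ would be a ray of the bounded set $X$. Thus $(\mathbf y,\theta)\mapsto\mathbf y/\theta$ is a bijection from $\mathcal D$ onto $X$, and it preserves the objective value. The dual of the linearization explains why $\mu^i$ is called a minimum reduced cost, but it plays no role below.

## 3 Related works

### 3.1 The Newton–Dinkelbach method

Algorithm LFP is Dinkelbach's method [5] for minimizing $\mathbf c^\intercal\mathbf y/\theta$ over $\mathcal D$. Equivalently, it is Newton's method on the concave function $z\mapsto\min_{\mathcal D}(\mathbf c^\intercal\mathbf y-z\theta)$, which has value $\mu^i$ and supergradient $-1/s^i$ at $z^{i-1}$.

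In these terms, Proposition 1 below is Radzik's inequality [7]; see also Lemma 3.1 in the arXiv version of Dadush et al. [4]. A rearranged form appears in Proposition 4 of [1]. We reprove it by the usual comparison of two consecutive solutions. Its standard use is within a single iteration: two nonnegative ratios with sum at most one have product at most $1/4$, which gives a geometric rate.

Superlinear convergence of Dinkelbach's method goes back to Schaible [8]. Recently, Wang, Chen and Xia [9] showed that the minimax error after $k$ queries is $\exp(-k\log k+O(k))$ for concave decreasing functions with slopes bounded away from zero and infinity, and that Newton's method has this order. Their Theorem 3.2, stated for a safeguarded interpolation method, bounds a sum of error ratios by a constant and then applies the inequality of arithmetic and geometric means. That last step is close in spirit to ours, although the theorem does not give the explicit bound (1).

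### 3.2 Arithmetic and geometric means

The averaging step in Proposition 2 is the textbook argument for the superadditivity of the geometric mean, often called Mahler's inequality; see Hardy, Littlewood and Pólya [6, Chapter II]. The logarithmic proof of the mean inequality recalled in Section 5 is a variant of Pólya's.

Both ingredients are therefore classical. The contribution of this paper is to observe that together they give exactly (1), so that the optimization lemma of [1] and its preparation can be dropped. We know of no earlier proof of (1) along these lines. Our comparisons refer to the report [1]; we have not had access to the text of its journal version [2].

## 4 Basic properties

**Proposition 1** *Let $i\ge1$ and suppose that iteration $i+1$ is performed. Then*

$$
\frac{\mu^{i+1}}{\mu^i}+\frac{s^i}{s^{i+1}}\le1, \tag{4}
$$

*where the first ratio is nonnegative and the second is positive.*

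**Proof.** The algorithm did not stop at iteration $i$, so $\mu^i<0$. Together with $\mu^{i+1}\le0$ and $s^i,s^{i+1}>0$, this gives the signs. Since $\mathbf x^{i+1}$ is feasible for $PP^i$, relations (2) and (3) give

$$
\mu^i s^{i+1}\ \le\ z^{i+1}-z^{i-1}\ =\ \mu^{i+1}s^{i+1}+\mu^i s^i .
$$

Divide by $\mu^i s^{i+1}<0$. □

The monotonicity properties of [1] follow at once. They are not needed for the rate.

**Corollary 1** *If $k\ge1$ and $\mathbf x^k$ is not optimal, then $z^{k+1}<z^k$, $\ \mu^k<\mu^{k+1}<0$ and $s^k<s^{k+1}$.*

**Proof.** Iteration $k+1$ is performed and $\mu^{k+1}<0$, so $z^{k+1}<z^k$ by (3). For $i=k$, both ratios in (4) are positive, hence each is smaller than one. □

## 5 Convergence of the minimum reduced cost

### 5.1 The super-geometric growth rate

Recall that nonnegative numbers $t_1,\dots,t_k$ with geometric mean $g=(t_1\cdots t_k)^{1/k}$ satisfy $\frac1k\sum_i t_i\ge g$. This is clear if $g=0$. Otherwise, add the $k$ inequalities $t_i/g\ge1+\ln(t_i/g)$, whose logarithms sum to zero.

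**Proposition 2** *Let $k\ge1$ and suppose that iteration $k+1$ is performed, as is the case whenever $\mathbf x^k$ is not optimal. Then $r=s^1/s^{k+1}$ lies in $(0,1]$ and*

$$
\mu^{k+1}\ \ge\ \mu^1\bigl(1-r^{1/k}\bigr)^k .
$$

**Proof.** Average (4) over $i=1,\dots,k$ and bound each arithmetic mean by the corresponding geometric mean. Both products telescope, so

$$
1\ \ge\ \frac1k\sum_{i=1}^k\frac{\mu^{i+1}}{\mu^i}+\frac1k\sum_{i=1}^k\frac{s^i}{s^{i+1}}\ \ge\ \Bigl(\frac{\mu^{k+1}}{\mu^1}\Bigr)^{1/k}+r^{1/k}.
$$

Hence $r\le1$ and $\mu^{k+1}/\mu^1\le(1-r^{1/k})^k$. Multiply by $\mu^1<0$. □

This proves Proposition 6 of [1] for every choice of minimizers in Step 2, and it also covers the last iteration. The next statement makes the super-geometric behavior explicit.

**Corollary 2** *Under the hypothesis of Proposition 2, and with $r_{min}=s^1/s_{max}$,*

$$
|\mu^{k+1}|\ \le\ |\mu^1|\,\bigl(1-r_{min}^{1/k}\bigr)^k\ \le\ |\mu^1|\left(\frac{\ln(1/r_{min})}{k}\right)^k .
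$$

**Proof.** Use $r_{min}\le r\le 1$, and then $1-t\le\ln(1/t)$ with $t=r_{min}^{1/k}$. □

### 5.2 A worst-case example

The following example shows that nothing is lost in the averaging.

**Proposition 3** *For every $k\ge1$ and $0<r<1$, there are a program $LP$ with one equality constraint and a run of Algorithm LFP, with a suitable choice of minimizers in Step 2, such that $\mathbf x^k$ is not optimal, $s^1/s^{k+1}=r$, and equality holds in (1).*

**Proof.** Let $q=r^{1/k}$. For $j=0,\dots,k+1$, define $\sigma_j=q^{-j}$ and $\zeta_j=-\sum_{l=1}^j(1-q)^l\sigma_l$. Consider

$$
\min\ \sum_{j=0}^{k+1}\frac{\zeta_j}{\sigma_j}\,x_j\qquad\text{s.t.}\qquad\sum_{j=0}^{k+1}\frac{x_j}{\sigma_j}=1,\quad\mathbf x\ge\mathbf 0 .
$$

The domain is a simplex with extreme points $\mathbf v_0,\dots,\mathbf v_{k+1}$, where $\mathbf v_j$ has sum $\sigma_j$ and cost $\zeta_j$. The costs $\zeta_j$ are strictly decreasing. Start from $z^0=\zeta_0=0$.

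Let $1\le i\le k+1$ and suppose that $z^{i-1}=\zeta_{i-1}$. We claim that

$$
\zeta_{i-1}-\zeta_j\le(1-q)^i\sigma_j,\qquad j=0,\dots,k+1,
$$

with equality for $j=i$. For $j<i$, the left-hand side is nonpositive. For $j\ge i$, the identity $(1-q)\sigma_l=\sigma_l-\sigma_{l-1}$ gives

$$
\zeta_{i-1}-\zeta_j=\sum_{l=i}^j(1-q)^l\sigma_l\ \le\ (1-q)^i\Bigl(\sigma_i+\sum_{l=i+1}^j(1-q)\sigma_l\Bigr)=(1-q)^i\sigma_j ,
$$

and the inequality is an equality when $j=i$.

Taking convex combinations, $z^{i-1}-\mathbf c^\intercal\mathbf x\le(1-q)^i\,\mathbf 1^\intercal\mathbf x$ holds on $X$, with equality at $\mathbf v_i$. Therefore $\mu^i=-(1-q)^i$, and Step 2 may select $\mathbf x^i=\mathbf v_i$, so that $z^i=\zeta_i$.

In the resulting run, $\mathbf x^k$ is not optimal, $s^1/s^{k+1}=q^k=r$, and $\mu^{k+1}=\mu^1(1-q)^k$. □

For instance, $q=1/2$ gives $s^i=2^i$, $z^i=-i$ and $\mu^i=-2^{-i}$ for $1\le i\le k+1$, and both ratios in (4) equal $1/2$ for $1\le i\le k$.

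## 6 Conclusion

For a linear program in standard form with a nonzero right-hand side and a nonempty bounded domain, the super-geometric growth rate of Algorithm LFP is the average of Radzik's inequality over the iterations. When ties are broken arbitrarily, the resulting bound cannot be improved as a function of $k$ and $r$.

The proofs of Propositions 1 and 2 use only the positivity of the denominator in (2) and the existence of the minimizers. They therefore apply unchanged when $X$ is any nonempty finite set of nonzero nonnegative vectors, such as the feasible solutions of a set partitioning model.
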